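# The Critical Radius of Wasserstein Chance Constraints with Uncertain Probabilities

Claude

*Autonomous unpublished manuscript*

We determine how large the Wasserstein radius must be for a distributionally robust chance constraint to be valid out of sample when the ambiguity set can only reweight the $N$ observed samples. We first prove a finite-sample guarantee, uniform over decisions, for any norm and any constraint family of finite VC dimension. It requires most of the true distribution to lie on a bounded convex set on which its density is bounded above and below. We then prove a converse. The two bounds match for isotropic log-concave data in every dimension $d\ge3$, $\ell_p$ costs with $1\le p\le2$, nondegenerate families of convex safe sets, and $N$ above a polynomial threshold. The critical radius is then of order $d^{1/p}\delta(\delta/N)^{1/(d+1)}$, with constants depending only on the risk level. Here $\delta$ is the safety margin that the sample approximation needs at almost the same confidence level. For the family of all halfspaces, at fixed risk and confidence levels, the order is $d^{1/2+1/p}N^{-(d+4)/(2d+2)}$. For regular problems with joint linear constraints and $d\ge3$, we derive the limit law of the true violation probability of the optimal solution, with exact constants. The radius must exceed the one needed under a continuum of realizations by a factor of order $N^{(d-2)/(2d+2)}$.

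*Key words*: Distributionally Robust Optimization, Chance-Constrained Programming, Wasserstein Metric, Finite-Sample Guarantee

---

## 1. Introduction

### 1.1. Problem Setting

A data-driven chance constraint is useful only if the decisions it accepts are safe under the distribution that generated the data. In Wasserstein models this is controlled by the radius of the ambiguity set. We study the choice of this radius in the problem

$$\textbf{DRCCP:}\qquad \min_{x\in\mathcal X}\ g(x)\quad\text{s.t.}\quad \sup_{\mathbb P\in\mathcal D}\mathbb P(A_x)\le\epsilon, \tag{1}$$

where $A_x=\{\xi\in\mathbb R^d: h_t(x,\xi)<0\text{ for some }t=1,\dots,T\}$ is the unsafe set of the decision $x$. Its complement is the safe set.

Let $\xi_1,\dots,\xi_N$ be independent samples from the true distribution $\mathbb Q$, with empirical distribution $\mathbb P_0$. Ji and Lejeune (2021) consider two *uncertainty types*:

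1. *Uncertain probabilities*: $\mathcal D^{UP}(\theta)$ consists of the distributions supported on the samples whose 1-Wasserstein distance to $\mathbb P_0$ is at most $\theta$.
2. *Continuum of realizations*: $\mathcal D^{CR}(\theta)$ is defined in the same way, but mass can leave the samples. We let it move anywhere in $\mathbb R^d$.

Let $\mathcal Z^{UP}(\theta)$ and $\mathcal Z^{CR}(\theta)$ be the corresponding feasible sets of (1). The true feasible set and its sample approximation with margin $\delta$ are

$$\mathcal Z=\{x\in\mathcal X:\mathbb Q(A_x)\le\epsilon\},\qquad \mathcal Z^{SA}(\delta)=\{x\in\mathcal X:\mathbb P_0(A_x)\le\epsilon-\delta\}.$$

The *critical radius* and the *critical margin* at confidence $1-\beta$ are

$$\theta^*(\beta)=\inf\{\theta\ge0:\Pr[\mathcal Z^{UP}(\theta)\not\subseteq\mathcal Z]\le\beta\},\qquad \delta^*(\beta)=\inf\{\delta\ge0:\Pr[\mathcal Z^{SA}(\delta)\not\subseteq\mathcal Z]\le\beta\}.$$

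We make the following standing assumptions:

- The parameters satisfy $\epsilon,\beta\in(0,1/2]$ and $N\ge2$, and the transport cost is a norm $\|\cdot\|$.
- The family $\mathcal A=\{A_x:x\in\mathcal X\}$ has Vapnik–Chervonenkis (VC) dimension at most $n$, with $n\ge1$, and satisfies the usual measurability conditions.

For example, $n=O(M\log(2T))$ if each $h_t$ is affine in $x\in\mathbb R^M$. Except in Section 5, $\mathcal X$ may include integrality restrictions.

### 1.2. Literature Review

Wasserstein balls with a fixed finite support were used by Pflug and Wozabal (2007), and Ji and Lejeune (2021) brought them to chance constraints. Xie (2021) and Chen et al. (2024) reformulate the continuum model. These studies are mainly computational, and Ji and Lejeune select the radius in their experiments by cross-validation.

The standard guarantee, due to Esfahani and Kuhn (2018), makes the ball large enough to contain $\mathbb Q$. It does not apply to $\mathcal D^{UP}(\theta)$, which contains no continuous distribution at any radius. Gao (2023) and Azizian et al. (2023) obtain guarantees without covering $\mathbb Q$, but their ambiguity sets let mass leave the samples. In that setting, Si et al. (2021) find the scale $1/N$ for discontinuous estimating functions.

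For uncertain probabilities, the only finite-sample bound we know is elementary. If the support has diameter $D$, then $\mathcal D^{UP}(\theta)$ contains a total variation ball of radius $\theta/D$ on the samples. The theory of sample approximation (see Luedtke and Ahmed 2008) then makes a radius of order $DN^{-1/2}$ sufficient.

The closest work is Blanchet and Kang (2021). They study inference under a *quadratic* transport cost with support restricted to sampled points. For a fixed *smooth* estimating equation in fixed dimension $d\ge3$, they prove a limit theorem at the scale $N^{-(d+4)/(2d+2)}$, and they identify the change of behavior at $d=2$. This exponent therefore first appears in their work. We show that it also governs chance constraints under a linear cost, where the loss is discontinuous. Our bounds hold for finite samples, uniformly over decisions and, for log-concave data, uniformly over the dimension.

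Our proofs borrow two ideas. The straight-line interpolation in Theorem 1 comes from the classical proof of Poincaré's inequality on convex sets. The squared-density perimeter in Theorem 4 is familiar from limits of geometric graph cuts (García Trillos and Slepčev 2016).

### 1.3. Contributions, Structure, and Notations

The mechanism behind our results is as follows. About $N^2r^{d+1}$ pairs of samples within distance $r$ straddle the boundary of an unsafe set. Raising the violation probability by $\delta$ takes $N\delta$ such pairs. Mass must thus travel a distance of about $(\delta/N)^{1/(d+1)}$, which can be much larger than its distance to the boundary.

After the preliminaries of Section 2, Section 3 turns this count into a sufficient radius and a necessary radius. Section 4 contains the main result, Theorem 3: for convex safe sets and isotropic log-concave data with $d\ge3$, the two radii agree up to a factor independent of the dimension. Section 5 gives the limit law for regular linear problems. Section 6 extends the guarantee to bounded losses with nondegenerate spread, and attains the rate of Blanchet and Kang for finite samples without smoothness. Section 7 concludes.

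**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $B$ for the unit ball of $\|\cdot\|$, $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, and $\triangle$ for symmetric difference. We set
$$H=n\log N+\log(1/\beta).$$
Replacing $\beta$ by $\beta/3$ or $\beta/N$ changes $H$ by at most a universal factor.

## 2. Preliminaries on Sample-Supported Ambiguity Sets

Given a set $A$, call a sample *unsafe* if it lies in $A$ and *safe* otherwise. Let $Y_r(A)$ be the number of safe samples within distance $r$ of an unsafe sample, and let
$$R_\theta(A)=\max_{\mathbb P\in\mathcal D^{UP}(\theta)}\mathbb P(A)-\mathbb P_0(A).$$

**LEMMA 1.** *(Transport Cost) For $\delta>0$, we have $R_\theta(A)\ge\delta$ if and only if*
$$\theta\ge\int_0^\infty\big(\delta-Y_r(A)/N\big)_+\,dr. \tag{2}$$
*In particular, for every $r>0$,*
$$Y_r(A)\ge N\delta\ \text{ and }\ \theta\ge r\delta\quad\Longrightarrow\quad R_\theta(A)\ge\delta, \tag{3a}$$
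$$R_\theta(A)\le Y_r(A)/N+\theta/r. \tag{3b}$$

*Proof.* A plan that raises the mass of $A$ by $\delta$ carries at least $\delta$ from safe to unsafe samples. At most $Y_r(A)/N$ of this mass travels a distance at most $r$. The cost is therefore at least the integral in (2).

If the integral is finite, it is attained by sending safe samples to their nearest unsafe samples, in increasing order of distance, until mass $\delta$ has moved. Statements (3a) and (3b) follow because $Y_r$ is nondecreasing in $r$. □

We use three known results.

- **(F1)** (Li et al. 2001) Let $\alpha,\gamma\in(0,1)$ satisfy $N\alpha^2\gamma\ge C(n\log(2/\gamma)+\log(1/\beta))$. With probability at least $1-\beta$, all sets $A$ in a family of VC dimension at most $n$ satisfy $|\mathbb P_0(A)-\mathbb Q(A)|\le\alpha(\gamma+\mathbb P_0(A)+\mathbb Q(A))$.
- **(F2)** (Haussler 1995) There is a deterministic subfamily $\mathcal A_0\subseteq\mathcal A$, of size at most $e(n+1)(2eN)^n$, in which each $A\in\mathcal A$ has a representative $A'$ with $\mathbb Q(A\triangle A')\le1/N$.
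- **(F3)** (McDiarmid and Reed 2006) Let $\nu\ge0$ be a function of independent variables, and let $\nu_i$ be a function of all but the $i$th. If $0\le\nu-\nu_i\le1$ and $\sum_i(\nu-\nu_i)\le2\nu$, then $\Pr[\nu\le\mathbb E\nu-s]\le\exp(-s^2/(4\mathbb E\nu+2s/3))$ for $s>0$.

We fix the representatives $A'$ from now on. Note that $\log|\mathcal A_0|\le CH$.

**LEMMA 2.** *(Uniform Sampling Bounds) Each of the following holds with probability at least $1-\beta$.*

*(i) Every set $A\triangle A'$, $A\in\mathcal A$, contains at most $CH$ samples.*

*(ii) $\mathcal Z^{SA}(\delta)\subseteq\mathcal Z$, provided that $\delta_0(\beta)\le\delta\le\epsilon$, where*
$$\delta_0(\beta)=C\sqrt{\epsilon\,(n\log(2/\epsilon)+\log(1/\beta))/N}.$$

*Proof.* (i) The symmetric differences have VC dimension at most $Cn$. Let $\gamma=CH/N$. If $\gamma\ge1$ the claim is trivial. Otherwise (F1) with $\alpha=1/2$ gives $\mathbb P_0(A\triangle A')\le\gamma+3/N$.

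(ii) Apply (F1) with $\gamma=\epsilon$ and $\alpha=\delta/(3\epsilon)$. If $\mathbb P_0(A)\le(1-3\alpha)\epsilon$, then $(1-\alpha)\mathbb Q(A)\le(1+\alpha)\mathbb P_0(A)+\alpha\epsilon\le(1-\alpha)\epsilon$. □

## 3. Wasserstein DRCCP – Finite-Sample Bounds

### 3.1. Close Pairs across the Boundary

Call $(z,z')$ an *$r$-crossing* of $A$ if $z\notin A$, $z'\in A$ and $\|z-z'\|\le r$. Let $\nu_r(A)$ be the largest number of disjoint pairs of samples that are $r$-crossings. Then $Y_r(A)\ge\nu_r(A)$. We work with $\nu_r$ because a single sample affects it by at most one.

**LEMMA 3.** *(Lower Count) (i) Let $k(z,z')\in[0,b]$ vanish outside the $r$-crossings of $A$. Suppose that its $\mathbb Q$-integral in either variable is at most $a$, and let $w=\iint k\,d\mathbb Q\,d\mathbb Q$. For $0<\lambda\le1/b$,*
$$\mathbb E\nu_r(A)\ge N(N-1)\lambda w\,(1-2N\lambda a).$$

*(ii) Fix $r>0$ and $\eta\in(0,1)$. With probability at least $1-\beta$,*
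$$Y_r(A)\ge(1-\eta)\,\mathbb E\nu_r(A')-CH/\eta^2\qquad\forall A\in\mathcal A.$$

*Proof.* (i) Given the samples, retain each ordered pair $(i,j)$, $i\neq j$, independently with probability $\lambda k(\xi_i,\xi_j)$. A retained pair $(i,j)$ can meet only retained pairs of the form $(i,l)$ or $(l,j)$. Given $\xi_i$ and $\xi_j$, the expected number of these is at most $2N\lambda a$. The retained pairs that meet no other are disjoint $r$-crossings, and counting them gives the bound.

(ii) Deleting a sample lowers $\nu_r$ by at most one. It has no effect unless the sample belongs to a fixed largest family of disjoint pairs. Hence (F3) applies, and for each $A'\in\mathcal A_0$ and $u>0$ it gives
$$\Pr\big[\nu_r(A')<(1-\eta)\mathbb E\nu_r(A')-5u/\eta^2\big]\le e^{-u}.$$
Indeed, the event is empty if $\mathbb E\nu_r(A')\le5u/\eta^2$, and otherwise we take $s=\eta\,\mathbb E\nu_r(A')$.

Take a union bound with $u=\log(2|\mathcal A_0|/\beta)$. By Lemma 2(i), passing from $A'$ to $A$ destroys at most $CH$ of the disjoint pairs. □

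For the opposite bound, let $\omega_r=\sup_z\mathbb Q(z+rB)$, and let $\Pi_r(A)$ be the $\mathbb Q\otimes\mathbb Q$-probability of the $r$-crossings of $A$. A pair that crosses exactly one of $A$ and $A'$ has a point in $A\triangle A'$, so
$$N^2|\Pi_r(A)-\Pi_r(A')|\le2N\omega_r. \tag{4}$$

**LEMMA 4.** *(Upper Count) Let $N\omega_r\le1$ and $\eta\in(0,1]$. With probability at least $1-\beta$,*
$$Y_r(A)\le(1+\eta)N^2\Pi_r(A)+C\eta^{-1}H\log N\qquad\forall A\in\mathcal A.$$

*Proof.* First fix $A$, and replace the sample size by an independent Poisson variable with mean $N$. This variable is at least $N$ with probability at least $1/2$, and adding samples cannot decrease $Y_r(A)$. Upper tail probabilities in the original model are thus at most twice those in the Poisson model.

In the Poisson model, the safe and unsafe samples form independent processes. Let $\psi(z)=N\mathbb Q((z+rB)\setminus A)\le1$. Given the unsafe samples $z_j$, the variable $Y_r(A)$ is Poisson with mean at most $\sum_j\psi(z_j)$. With $\lambda=\eta/4$ and $s=e^\lambda-1$,
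$$\mathbb Ee^{\lambda Y_r(A)}\le\mathbb Ee^{s\sum_j\psi(z_j)}=\exp\Big(N\int_A(e^{s\psi}-1)\,d\mathbb Q\Big)\le\exp\big((e^s-1)N^2\Pi_r(A)\big).$$
Since $e^s-1\le\lambda(1+\eta)$, the original model satisfies
$$\Pr\big[Y_r(A)>(1+\eta)N^2\Pi_r(A)+4u/\eta\big]\le2e^{-u}.$$
A union bound proves the claim on $\mathcal A_0$.

A sample counted by $Y_r(A)$ but not by $Y_r(A')$ is within distance $r$ of a sample in $A\triangle A'$, possibly itself. By Lemma 2(i), there are at most $m=\lceil CH\rceil$ samples in $A\triangle A'$. We may assume $m\le N$, since otherwise the claim is trivial.

For a fixed set of $m$ indices, the number of other samples within distance $r$ of them is conditionally binomial with mean at most $m$. It exceeds $y$ with probability at most $e^{2m-y}$. A union bound over at most $N^m$ index sets gives $Y_r(A)\le Y_r(A')+CH\log N$ for all $A$. We conclude with (4). □

### 3.2. Sufficient Radius

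The guarantee needs no regularity of the unsafe sets. It needs only the following property of $\mathbb Q$.

**DEFINITION 1.** (Core) A convex set $K$ is a $(D,\Lambda)$-core if its $\|\cdot\|$-diameter is at most $D$, $\mathbb Q(K)\ge1-\epsilon/8$, and $\mathbb Q$ has a density $f$ on $K$ with $\sup_Kf\le\Lambda\inf_Kf<\infty$.

**THEOREM 1.** *(Finite-Sample Guarantee) Suppose that $\mathbb Q$ has a $(D,\Lambda)$-core and that $CH/N\le\delta\le c\epsilon$. Define*
$$r_+=D\min\Big\{1,\ C\max\Big\{\Big(\frac{\Lambda^2\delta}{\epsilon N}\Big)^{\frac1{d+1}},\ \frac{2^d\Lambda\delta}{\epsilon}\Big\}\Big\}. \tag{5}$$
*With probability at least $1-\beta$, the following statements hold.*

*(i) $Y_{r_+}(A)\ge N\delta$ for every $A\in\mathcal A$ with $\epsilon/3\le\mathbb Q(A)\le2/3$.*

*(ii) $\mathcal Z^{UP}(\theta)\subseteq\mathcal Z^{SA}(\delta)$ for all $\theta\ge r_+\delta$.*

*(iii) If also $\delta\ge\delta_0(\beta/3)$, then $\mathcal Z^{UP}(\theta)\subseteq\mathcal Z$ for all $\theta\ge r_+\delta$.*

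*Proof.* We construct a kernel for Lemma 3, choose its scale, and then pass to feasible sets.

**Step 1. Interpolation.** Let $A$ be as in (i). Since $\epsilon N$ is large, $\epsilon/4\le\mathbb Q(A')\le3/4$. Let $\mu$ be the restriction of $\mathbb Q$ to $K$, and let $F=\sup_Kf$. Then $\mu(K\setminus A')\mu(A')\ge\epsilon/64$.

Fix an integer $m\ge1$. For $y,y'\in K$, put $z_l=y+(l/m)(y'-y)\in K$. For $l=0,\dots,m-1$, let $\pi_l$ be the image of $\mu\otimes\mu$ under $(y,y')\mapsto(z_l,z_{l+1})$. This map has determinant $m^{-d}$, so $\pi_l$ has Lebesgue density at most $m^dF^2$. One of the two coefficients of $z_l$ is at least $1/2$, so both marginals of $\pi_l$ have Lebesgue density at most $2^dF$.

Let $k$ be the density, with respect to $\mathbb Q\otimes\mathbb Q$, of $\sum_l\pi_l$ restricted to $(K\setminus A')\times(K\cap A')$. It is supported on $(D/m)$-crossings of $A'$. Since $f\ge F/\Lambda$ on $K$, Lemma 3(i) applies with
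$$a=2^d\Lambda m,\qquad b=\Lambda^2m^{d+1}.$$
If $y\notin A'$ and $y'\in A'$, then some pair $(z_l,z_{l+1})$ is a crossing. Hence $w\ge\epsilon/64$. Taking $\lambda=1/\max\{b,4Na\}$ gives
$$\mathbb E\nu_{D/m}(A')\ge\frac{N\epsilon}{256\max\{b/N,\,4a\}}. \tag{6}$$
For $m=1$ the kernel is an indicator function, and (6) also holds with $a=b=1$.

**Step 2. Choice of scale.** Let
$$s=\max\big\{(2^{10}\Lambda^2\delta/(\epsilon N))^{1/(d+1)},\ 2^{d+12}\Lambda\delta/\epsilon\big\}.$$
If $s\le1/2$, take $m=\lfloor1/s\rfloor$. Otherwise take $m=1$ and $a=b=1$, and use $\delta\le2^{-12}\epsilon$. In both cases (6) is at least $4N\delta$, and $D/m\le D\min\{1,2s\}\le r_+$. Lemma 3(ii) with $\eta=1/2$ gives $Y_{r_+}(A)\ge2N\delta-CH\ge N\delta$, which is (i).

**Step 3. Feasible sets.** Apply (F1) with $\gamma=\epsilon$ and $\alpha=1/20$. This is allowed because $\epsilon N\ge CH$ and $2/\epsilon\le N$. It shows that $\epsilon/2\le\mathbb P_0(A)\le\epsilon$ implies $\epsilon/3\le\mathbb Q(A)\le2/3$.

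Suppose that $x\in\mathcal Z^{UP}(\theta)$ and $\mathbb P_0(A_x)>\epsilon-\delta$. Feasibility gives $\mathbb P_0(A_x)\le\epsilon$, so (i) and (3a) give $R_\theta(A_x)\ge\delta$. The worst-case probability of $A_x$ then exceeds $\epsilon$, a contradiction. This proves (ii), and (iii) follows from Lemma 2(ii). Each of the three random events used is allotted failure probability $\beta/3$. □

### 3.3. Necessary Radius

We next show that a smaller radius gives no more protection than the margin $\delta$.

**THEOREM 2.** *(Converse) Suppose that $\mathbb Q$ has a density $f\le1/(\rho^d\operatorname{vol}B)$, and that*
$$\mathbb Q\{z:z\notin A,\ z+v\in A\}\le L\|v\|\qquad\forall A\in\mathcal A,\ v\in\mathbb R^d. \tag{7}$$
*Let $\delta\ge CH(\log N)/N$ and*
$$r_-=\rho\min\big\{N^{-1/d},\ (\delta/(8L\rho N))^{1/(d+1)}\big\}.$$
*With probability at least $1-\beta$, we have $\mathcal Z^{SA}(\delta)\subseteq\mathcal Z^{UP}(\theta)$ for all $\theta\le r_-\delta/2$.*

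*Proof.* For $r=r_-$ we have $\omega_r\le(r/\rho)^d\le1/N$ and
$$\Pi_r(A)=\int_{rB}\int\mathbb 1_{\{z\notin A,\ z+v\in A\}}f(z)f(z+v)\,dz\,dv\le(r/\rho)^dLr\le\frac\delta{8N}.$$
Lemma 4 with $\eta=1$ gives $Y_r(A)\le N\delta/2$ for all $A\in\mathcal A$. By (3b), $R_\theta(A)\le\delta$. □

## 4. Wasserstein DRCCP – Case with Log-Concave Data

In this section $\mathbb Q$ is isotropic (mean zero, identity covariance) with a log-concave density $f$. The cost is the $\ell_p$ norm with $1\le p\le2$, which includes the $\ell_1$ cost of Ji and Lejeune. We use two known results.

- **(F4)** We have $f(z)\ge c^d$ for $|z|\le1/9$, and $\sup f\le C^df(0)$ (Lovász and Vempala 2007, Theorem 5.14). Moreover, $f(0)\le C^d$ (Klartag and Lehec 2025).
- **(F5)** For $s\ge1$, $\mathbb Q\{|\xi|\ge Cs\sqrt d\}\le e^{-s\sqrt d}$ (Paouris 2006).

**LEMMA 5.** *(Log-Concave Parameters) The distribution $\mathbb Q$ has a core with $D=Cd^{1/p}\epsilon^{-1/\sqrt d}$ and $\Lambda=4^{d+4}\epsilon^{-2}$, on which $f\ge\Lambda^{-1}\sup f$. If all safe sets are convex, the hypotheses of Theorem 2 on $\mathbb Q$ hold with $\rho=cd^{1/p}$ and $L=C^d$.*

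*Proof.* Take $f$ upper semicontinuous, with maximum $F=f(z_0)$. Log-concavity gives
$$\int\sqrt{Ff(z)}\,dz\le\int f((z+z_0)/2)\,dz=2^d.$$
Hence $\mathbb Q\{f<F/\Lambda\}\le2^d\Lambda^{-1/2}=\epsilon/16$. By (F5), the Euclidean ball of radius $C(\sqrt d+\log(16/\epsilon))\le C\sqrt d\,\epsilon^{-1/\sqrt d}$ about the origin misses mass at most $\epsilon/16$. Its intersection with $\{f\ge F/\Lambda\}$ is the required core, because $\|z\|\le d^{1/p-1/2}|z|$.

The value of $\rho$ follows from $F\le C^d$ and $\operatorname{vol}B\le(Cd^{-1/p})^d$.

To prove (7), let $u=v/|v|$, and put $\bar f(y)=\sup_sf(y+su)$ for $y\perp u$. Since the safe set is convex, the set in (7) meets each line parallel to $u$ in length at most $|v|\le\|v\|$. It therefore suffices to show that $\int\bar f\le C^d$.

For $z\in y+\mathbb Ru$ and $|s|\le1/9$, (F4) gives
$$f((z+su)/2)\ge\sqrt{f(z)f(su)}\ge c^df(z).$$
The integral of $f$ along the line $y/2+\mathbb Ru$ is thus at least $c^d\bar f(y)/9$. Integrating over $y$ gives $2^{d-1}\ge(c^d/9)\int\bar f$. □

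### 4.1. Convex Safe Sets

The constants $\Lambda$ and $L$ are exponential in $d$, but the root of order $d+1$ absorbs them. This gives our main result. It covers individual and joint linear constraints, with random right-hand side or random technology matrix.

**THEOREM 3.** *(Critical Radius) Let $d\ge3$, let $\mathbb Q$ be isotropic and log-concave, and let the cost be the $\ell_p$ norm with $1\le p\le2$. Suppose that all safe sets are convex and that the family is nondegenerate, in the sense that $\inf\{\mathbb Q(A_x):\mathbb Q(A_x)>\epsilon\}=\epsilon$. Let $\beta\le1/4$ and $N\ge((n+\log(1/\beta))/\epsilon)^C$. Put*
$$\beta_\pm=(1\pm1/N)\beta,\qquad\varphi(\delta)=d^{1/p}\,\delta\,(\delta/N)^{1/(d+1)}.$$
*Then*
$$c\,\varphi(\delta^*(\beta_+))\ \le\ \theta^*(\beta)\ \le\ C\epsilon^{-C/\sqrt d}\,\varphi(\delta^*(\beta_-)), \tag{8}$$
*and $c\sqrt{\epsilon/N}\le\delta^*(\beta_\pm)\le\delta_0(\beta/2)$.*

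*Proof.* **Step 1. Size of the margin.** The upper bound on $\delta^*$ is Lemma 2(ii). For the lower bound, choose $A\in\mathcal A$ with $\epsilon<\mathbb Q(A)\le\epsilon+0.01\sqrt{\epsilon/N}$. Its indicator has variance at least $\epsilon/3$. By the Berry–Esseen theorem, $\mathbb P_0(A)\le\epsilon-0.05\sqrt{\epsilon/N}$ with probability at least $0.45-C/\sqrt{\epsilon N}>\beta_+$.

Below, $\delta$ is either $\delta^*(\beta_+)/2$ or $2\delta^*(\beta_-)$. If the exponent in the hypothesis on $N$ is large enough, then $N$ exceeds any prescribed universal constant and
$$N^{-0.51}\le\delta\le N^{-0.49},\qquad\epsilon^{-3}\le N^{0.02},\qquad H\le N^{0.01}.$$
Theorems 1 and 2 thus apply with failure probability $\beta/N$ and the parameters of Lemma 5. Let $s=(\delta/N)^{1/(d+1)}$. Since $d\ge3$, we have $N^{-0.4}\le s\le N^{-1/d}$.

**Step 2. Lower bound.** Let $\delta=\delta^*(\beta_+)/2$. Then $\mathcal Z^{SA}(\delta)\not\subseteq\mathcal Z$ with probability greater than $\beta_+$. By Theorem 2, $\mathcal Z^{UP}(r_-\delta/2)\not\subseteq\mathcal Z$ with probability greater than $\beta$. Hence $\theta^*(\beta)\ge r_-\delta/2$. Finally, $r_-\ge cd^{1/p}s$, because $(8L\rho)^{1/(d+1)}\le C$.

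**Step 3. Upper bound.** Let $\delta=2\delta^*(\beta_-)$. Theorem 1(ii) and the definition of $\delta^*$ give $\theta^*(\beta)\le r_+\delta$. The first entry of the maximum in (5) is at most $C\epsilon^{-5/(d+1)}s$. We distinguish two cases.

(i) If $8^d\le N^{0.02}$, the second entry is $256\cdot8^d\epsilon^{-3}\delta\le256N^{-0.45}\le256s$.

(ii) If $8^d>N^{0.02}$, then $s\ge N^{-2/d}\ge8^{-100}$, and so $r_+\le D\le CDs$.

In both cases $r_+\le C\epsilon^{-5/(d+1)}Ds$, which proves (8). □

The factor $\epsilon^{-C/\sqrt d}$ is bounded by a universal constant once $d\ge\log^2(1/\epsilon)$. The sample size is never required to be exponential in $d$.

### 4.2. Random Technology Vector

For an individual linear constraint whose coefficients are all decisions, the order of the critical radius is explicit.

**COROLLARY 1.** *(Halfspaces) Let $d$, $\mathbb Q$, $p$ and $\beta$ be as in Theorem 3, and let $\mathcal A$ be the family of all open halfspaces. There are constants $c',C'>0$, depending only on $\epsilon$ and $\beta$, such that for $N\ge C'd^C$,*
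$$c'\,d^{\frac12+\frac1p}N^{-\frac{d+4}{2d+2}}\ \le\ \theta^*(\beta)\ \le\ C'\,d^{\frac12+\frac1p}N^{-\frac{d+4}{2d+2}}.$$

*Proof.* Here $n=d+1$. By Theorem 3, it suffices to show that $\delta^*(\beta_+)\ge c'\sqrt{d/N}$ for $d\ge C'$. Choose $\lceil e^{cd}\rceil$ unit vectors $u_j$ with $|u_j^Tu_l|\le1/2$ for $j\neq l$. Let $A_j$ be the open halfspace of probability $\epsilon$ with inner normal $u_j$.

We claim that $\mathbb Q(A_j\triangle A_l)\ge c'$. The marginal of $\mathbb Q$ on the plane spanned by $u_j$ and $u_l$ is isotropic and log-concave. Its core from Lemma 5 has diameter at most $C'$, and its density there lies between $c'$ and $C$. The boundary of $A_j$ cuts this core into two convex sets of area at least $c'$, and each contains a disc of radius $c'$. By convexity, the core contains such a disc centered on the boundary of $A_j$. The sets $A_j$ and $A_l$ differ on a sector of this disc of angle at least $\pi/3$, which proves the claim.

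Let $(G_j)$ be the centered Gaussian vector with the covariance of $(\sqrt N(\epsilon-\mathbb P_0(A_j)))_j$. Then $\mathbb E(G_j-G_l)^2=\mathbb Q(A_j\triangle A_l)\ge c'$. By Sudakov's minoration and Gaussian concentration, $\max_jG_j\ge c'\sqrt d$ with probability at least $1/2$. The distribution functions of the maxima of the two vectors differ by at most $C'((d+\log N)^7/N)^{1/6}$ (Chernozhukov et al. 2017, Proposition 2.1).

Thus, with probability at least $0.4>\beta_+$, some $A_j$ has $\mathbb P_0(A_j)\le\epsilon-c'\sqrt{d/N}$. Almost surely, a slightly larger halfspace contains the same samples and has probability greater than $\epsilon$. □

When $d$ is at least of order $\log N$, the factor $N^{-3/(2d+2)}$ is of order one. In that regime, Corollary 1 shows that the $N^{-1/2}$ rate of the total variation argument cannot be improved.

## 5. Wasserstein DRCCP – Limit Law for the Two Uncertainty Types

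We now fix a problem with joint linear constraints and an arbitrary norm, and let $N\to\infty$. We call the problem *regular* if the following conditions hold.

- The set $\mathcal X$ is compact and convex, $g$ is convex and continuous, and $h_t(x,\xi)=b_t(x)-a_t(x)^T\xi$ with $a_t,b_t$ continuous.
- The problem $\min_{\mathcal Z}g$ has a unique solution $x^*$. We have $g(x^*)>\min_{\mathcal X}g$, and $x^*$ is a limit of points $x\in\mathcal X$ with $\mathbb Q(A_x)<\epsilon$. The equations $h_t(x^*,\xi)=0$ define $T$ distinct hyperplanes.
- The distribution $\mathbb Q$ has a bounded density $f$ with bounded support. On the boundary $S$ of the safe set of $x^*$, the density is continuous at almost every point and has a positive integral, both with respect to surface measure.

Let $u(y)$ be the Euclidean outer unit normal of the safe set at $y\in S$, and define the surface integrals
$$\Gamma_1=\int_S\|u(y)\|_*\,f(y)\,dy,\qquad\Gamma_2=\int_S\Big(\int_B(u(y)^Tv)_+\,dv\Big)f(y)^2\,dy.$$

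**THEOREM 4.** *(Limit Law) Consider a regular problem, let $\tau\in[0,\infty)$, and take one of the following models.*

*(a) Uncertain probabilities, with $d\ge3$ and $N^{\frac{d+4}{2d+2}}\theta_N\to\tau$. Put $\kappa=\Gamma_2^{\frac1{d+2}}\big(\frac{d+2}{d+1}\tau\big)^{\frac{d+1}{d+2}}$.*

*(b) Continuum of realizations, with $d\ge1$ and $N\theta_N\to\tau$. Put $\kappa=\sqrt{2\Gamma_1\tau}$.*

*With probability tending to one, (1) has an optimal solution. Any measurable choice $\hat x_N$ of it satisfies*
$$\sqrt N\big(\mathbb Q(A_{\hat x_N})-\epsilon\big)\ \Rightarrow\ \mathrm{Normal}\big(-\kappa,\ \epsilon(1-\epsilon)\big).$$

*Proof.* Write $V(x)=\mathbb Q(A_x)$. By Fatou's lemma, $V$ and the worst-case probability in (1) are lower semicontinuous in $x$. Moreover, $V$ is continuous near $x^*$. We have $V(x^*)=\epsilon$, since otherwise $x^*$ would be a local, hence global, minimizer of $g$ on $\mathcal X$.

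**Step 1. Boundary layers.** We claim that, as $x\to x^*$ and $r\downarrow0$ jointly,
$$r^{-d-1}\Pi_r(A_x)\to\Gamma_2,\qquad r^{-1}\mathbb Q\{z\notin A_x:\operatorname{dist}(z,A_x)\le r\}\to\Gamma_1. \tag{9}$$
Let $u_t=a_t(x)/|a_t(x)|$ and $s_t(z)=h_t(x,z)/|a_t(x)|$. A safe point $z$ has $z+rv\in A_x$ if and only if $s_t(z)<ru_t^Tv$ for some $t$. It has $\operatorname{dist}(z,A_x)\le r$ if and only if $s_t(z)\le r\|u_t\|_*$ for some $t$.

In both cases we obtain $T$ thin slabs. Their pairwise intersections have probability $O(r^2)$, because the limiting hyperplanes are distinct. Parametrize slab $t$ by the foot point on its hyperplane and by $s_t/r$. Dominated convergence gives the second limit in (9), and also
$$\frac1r\int\mathbb 1_{\{z\notin A_x,\ z+rv\in A_x\}}f(z)f(z+rv)\,dz\to\int_S(u(y)^Tv)_+f(y)^2\,dy,$$
with the left side bounded uniformly in $v\in B$. Integrating over $v\in B$ gives the first limit.

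**Step 2. The worst-case increment.** Say that random functions $W_N(x)$ *converge locally* to a number $w$ if, for each $\eta>0$, some neighborhood $U$ of $x^*$ in $\mathcal X$ satisfies $\Pr[\sup_U|W_N-w|\le\eta]\to1$. We show that $\sqrt NR_{\theta_N}(A_x)$ converges locally to $\kappa$.

In model (a), put $r_N=N^{-3/(2d+2)}$ and $r=sr_N$ for a fixed $s>0$. Since $d\ge3$, we have $N\omega_r\to0$. Apply Lemma 3 with $k$ the indicator of the $r$-crossings, $a=\omega_r$ and $\lambda=b=1$. Combine it with (4) and Lemma 4, taking $\beta=1/N$ and $\eta=1/\log N$. With probability tending to one,
$$Y_r(A_x)=(1+o(1))N^2\Pi_r(A_x)+O(\log^3N)$$
uniformly in $x$. By (9), $Y_{sr_N}(A_x)/\sqrt N$ converges locally to $\Gamma_2s^{d+1}$.

Set $\delta=y/\sqrt N$ in (2), with $y>0$. Since $Y_r$ is monotone in $r$, a finite grid of values of $s$ controls the integral. After division by $r_N/\sqrt N$, the integral converges locally to
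$$\int_0^\infty(y-\Gamma_2s^{d+1})_+\,ds=\frac{d+1}{d+2}\,y\,(y/\Gamma_2)^{1/(d+1)}.$$
This is strictly increasing in $y$ and equals $\tau$ at $y=\kappa$. Lemma 1 now gives the claim.

In model (b), define $R_\theta$ with $\mathcal D^{CR}(\theta)$, and let $Y_r$ count the safe samples within distance $r$ of $A_x$. The proof of Lemma 1 remains valid, except possibly when equality holds in (2). The layers in (9) are differences of polyhedra with $T$ inequalities, so they form a VC family. Apply (F1) with $\gamma=N^{-1/2}$, $\alpha=1/\log N$ and $\beta=1/N$. For $r_N=N^{-1/2}$, it shows that $Y_{sr_N}(A_x)/\sqrt N$ converges locally to $\Gamma_1s$. The limiting integral is now $y^2/(2\Gamma_1)$, and the claim follows as before.

**Step 3. Consistency.** By Step 2, any fixed $x$ close to $x^*$ with $V(x)<\epsilon$ is feasible with probability tending to one. The feasible set is then nonempty and compact, and $g(\hat x_N)\le g(x^*)+o_P(1)$. The uniform law of large numbers gives $V(\hat x_N)\le\epsilon+o_P(1)$. Compactness, lower semicontinuity and the uniqueness of $x^*$ imply that $\hat x_N\to x^*$ in probability.

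**Step 4. Tightness of the constraint.** Let $G_N(x)=\sqrt N(\mathbb P_0(A_x)-V(x))$. The empirical process of a VC family is asymptotically equicontinuous (van der Vaart and Wellner 1996), and $\mathbb Q(A_x\triangle A_{x^*})\to0$ as $x\to x^*$. Fix $\eta>0$ and put
$$J_N(x)=\sqrt N(V(x)-\epsilon)+G_N(x^*)+\kappa.$$
By Steps 2 and 3, there is an open neighborhood $U$ of $x^*$, on which $V$ is continuous and $g>\min_{\mathcal X}g$, with the following property. For large $N$, with probability at least $1-\eta$, we have $\hat x_N\in U$ and
$$\Big|\sqrt N\Big(\sup_{\mathbb P\in\mathcal D}\mathbb P(A_x)-\epsilon\Big)-J_N(x)\Big|\le\eta\qquad\forall x\in U.$$

Feasibility gives $J_N(\hat x_N)\le\eta$. If $J_N(\hat x_N)<-\eta$, all points of $\mathcal X$ near $\hat x_N$ would be feasible. Then $\hat x_N$ would minimize the convex function $g$ on $\mathcal X$, contrary to the choice of $U$. Hence $J_N(\hat x_N)\to0$ in probability, and the central limit theorem for $G_N(x^*)$ completes the proof. □

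Part (b) agrees with the scaling of Si et al. (2021) and is included for comparison. Let $\beta<1/2$, and let $z_\beta$ be the $(1-\beta)$-quantile of the standard normal law. The probability that $\hat x_N\in\mathcal Z$ tends to $1-\beta$ when $\kappa=z_\beta\sqrt{\epsilon(1-\epsilon)}$, that is, for the radii
$$\theta^{UP}_N=\frac{d+1}{d+2}\,\kappa\Big(\frac\kappa{\Gamma_2}\Big)^{\frac1{d+1}}N^{-\frac{d+4}{2d+2}}\quad(d\ge3),\qquad\qquad\theta^{CR}_N=\frac{\kappa^2}{2\Gamma_1N}.$$

A radius therefore cannot be transferred between the two uncertainty types. If $\theta^{CR}_N$ is used with uncertain probabilities and $d\ge3$, then $\tau=0$ in (a), and the solution is truly infeasible with probability tending to $1/2$.

The situation differs for $d\le2$. If a regular problem has a core and $\beta<1/2$, then $\theta^*(\beta)$ is of order $1/N$. The upper bound is Theorem 1(iii). The lower bound follows from $\mathcal Z^{CR}(\theta)\subseteq\mathcal Z^{UP}(\theta)$ and part (b) with small $\tau$.

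## 6. Extension to Expected Losses and Higher Wasserstein Orders

Theorem 1(i) holds for all level sets of a loss at once, so it also yields a guarantee for expectations. For $q\ge1$, let $\mathcal D^{UP}_q(\theta)$ be the set of distributions on the samples that can be reached from $\mathbb P_0$ at total cost at most $\theta^q$, with unit cost $\|\cdot\|^q$.

**THEOREM 5.** *(Guarantee for General Losses) Let $\ell_x:\mathbb R^d\to[0,1]$, $x\in\mathcal X$, be losses whose level sets $\{\ell_x>s\}$ form a family of VC dimension at most $n$. Suppose that each set $\{s:1/3\le\mathbb Q(\ell_x>s)\le2/3\}$ has length at least $\sigma>0$. Let $\mathbb Q$ have a density $f\le1/(\rho^d\operatorname{vol}B)$ and a $(D,\Lambda)$-core for $\epsilon=1/2$. Suppose that $\delta=C\sigma^{-1}\sqrt{(n+\log(1/\beta))/N}$ lies in the range allowed in Theorem 1, and define $r_+$ by (5). If*
$$\theta^q\ge r_+^q\min\{1,\ 3N(r_+/\rho)^d/\beta\},$$
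*then, with probability at least $1-\beta$,*
$$\mathbb E_{\mathbb Q}[\ell_x]\le\max_{\mathbb P\in\mathcal D^{UP}_q(\theta)}\mathbb E_{\mathbb P}[\ell_x]\qquad\forall x\in\mathcal X.$$

*Proof.* Given $x$, move each sample to a sample of largest loss within distance $r_+$, and call the resulting distribution $\mathbb P$. Only samples that have another sample within distance $r_+$ can move. Their expected fraction is at most $N(r_+/\rho)^d$. By Markov's inequality, with probability at least $1-\beta/3$ we have $\mathbb P\in\mathcal D^{UP}_q(\theta)$ for all $x$.

For every level $s$,
$$\mathbb P(\ell_x>s)=\mathbb P_0(\ell_x>s)+Y_{r_+}(\{\ell_x>s\})/N.$$
Integrating over $s$ and using Theorem 1(i) gives $\mathbb E_{\mathbb P}[\ell_x]\ge\mathbb E_{\mathbb P_0}[\ell_x]+\sigma\delta$. By (F1) with $\gamma=1/2$, the measures $\mathbb Q$ and $\mathbb P_0$ differ by at most $\sigma\delta$ on every level set. Hence $\mathbb E_{\mathbb Q}[\ell_x]\le\mathbb E_{\mathbb P_0}[\ell_x]+\sigma\delta$. Each of these two bounds fails with probability at most $\beta/3$. □

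For $d\ge2$ and all parameters other than $N$ fixed, Theorem 5 allows
$$\theta^q=O\big(N^{-\frac12-\frac{3(q-1)}{2d+2}}\big).$$
For $q=2$, this is the scale that Blanchet and Kang (2021) obtain asymptotically for a single smooth estimating function. Here it holds for finite samples, uniformly in $x$, and for losses that need not be continuous.

## 7. Conclusion

Under uncertain probabilities, the protection given by a Wasserstein ball is governed by close pairs of samples that straddle the constraint boundary. Counting these pairs uniformly over decisions gives a finite-sample guarantee and a converse. For isotropic log-concave data and convex safe sets, under the conditions of Theorem 3, they determine the critical radius in every dimension $d\ge3$ up to a factor depending only on the risk level. For regular linear problems with $d\ge3$, they give the exact asymptotic radius and a polynomial gap between the two uncertainty types.

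Our universal constants are large, so the finite-sample results identify orders of magnitude rather than numerical radii. The exact constant for $d=2$, the sharp dependence on $\epsilon$ in low dimension, and the estimation of $\Gamma_2$ from data are not addressed here.
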